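# Computing projected solutions and equilibria of discontinuous games with semilinear data

Claude

*Autonomous unpublished manuscript*

**Abstract** Existence theorems for projected solutions of quasiequilibrium problems, like those for discontinuous games, rest on selections or securing strategies that are never constructed. We show that for semilinear data (finitely many rational linear pieces, with jumps allowed) an exact solution can be computed without knowing them: the search reduces in polynomial time to approximating a Brouwer fixed point. The data are accessed through an oracle that returns the losses and integer vectors of bounded size separating the current point from the better ones. For games this separation must be strict. In this model, finding a projected solution under the hypotheses of Castellani, Giuli and Latini and finding a pure Nash equilibrium of a better-reply secure game in the sense of Reny are both PPAD-complete. For better-reply secure games whose losses are only Lipschitz on rational polyhedral pieces, an approximate oracle yields points whose cluster points are equilibria. Semilinear generalized Nash problems and quasivariational inequalities are also treated.

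**Keywords** Quasiequilibrium problem · Projected solution · Discontinuous game · Better-reply security · PPAD · Diophantine approximation

## 1 Introduction

Variational inequalities, optimization problems and Nash games with moving constraints are all instances of the quasiequilibrium problem. Given a closed convex set $C\subseteq\mathbb R^n$, a map $K:C\rightrightarrows\mathbb R^n$ and a function $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$, it reads

$$\text{find } x\in C\cap K(x)\ \text{ s.t. }\ f(x,z)\ge0,\quad\forall z\in K(x).$$

When the values of $K$ leave $C$, no point need be feasible. Aussel et al. (2016) and Cotrina and Zúñiga (2019) therefore studied *projected solutions*:

$$\text{find } x\in C \text{ and } y\in K(x)\ \text{ s.t. }\ x=p_C(y)\ \text{ and }\ f(y,z)\ge0,\quad\forall z\in K(x),$$

where $p_C$ is the metric projection. Castellani et al. (2023) proved their existence for constraint maps that are only lower semicontinuous, have possibly nonclosed values, and are such that $K\circ p_C$ has a closed set of fixed points. Their proof is by contradiction: if there were no solution, Michael's theorem would supply a continuous map violating Brouwer's theorem.

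Much of the existence theory for discontinuous equilibrium problems follows this pattern, most notably the theorem of Reny (1999) and its extensions. Such arguments do not say how to find a solution. The auxiliary map is assembled from objects that are only known to exist, and limits of approximate solutions need not be solutions. The available complexity results for equilibrium problems concern Lipschitz data or continuous piecewise linear circuits. Are these existence theorems computationally stronger than Brouwer's?

The aim of this paper is to show that they are not, provided the data are semilinear and one can compute a vector separating each strategy from the better ones. Our main result, Theorem 1, reduces a general discontinuous problem of this kind to one Lipschitz variational inequality. Every sufficiently accurate solution of that inequality can be rounded to an exact solution of the original problem.

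Under these restrictions on the data, we deduce that the theorem of Castellani et al. (Theorem 2) and the theorem of Reny (Theorem 3) define PPAD-complete problems. This holds even though Reny's securing strategies are NP-hard to find under randomized reductions (Example 2). The last section also treats nonlinear losses with polyhedral discontinuities, generalized Nash problems and quasivariational inequalities.

## 2 Preliminaries

We write $\operatorname{cl}$ and $\operatorname{ri}$ for closure and relative interior, and $\operatorname{gph}$ and $\operatorname{fix}$ for the graph and the fixed point set of a map. Semicontinuity of set-valued maps has its usual meaning. By Michael (1956, Theorem 3.1‴), a lower semicontinuous map from a metric space to the nonempty convex subsets of $\mathbb R^n$, closed or not, has a continuous selection. Lower semicontinuity is preserved when convex values are replaced by their relative interiors.

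An affine function has *height at most $H$* if its coefficients, including the constant term, are integers of modulus at most $H$. The signs of all these functions partition $\mathbb R^n$ into finitely many relatively open polyhedra, the *$H$-cells*. A set has height at most $H$ if it is a union of $H$-cells, that is, a Boolean combination of any number of such linear inequalities. A function or a set-valued map has height at most $H$ if its graph does. These are the *semilinear* objects.

We write $x\preceq_Hx'$ if $h(x)>0$ implies $h(x')>0$ for every affine $h$ of height at most $H$. Equivalently, the $H$-cell of $x$ lies in the closure of the $H$-cell of $x'$.

An integer is *small* if its modulus is at most $2^p$, where $p$ is a polynomial in the dimensions and $\log H$ that does not depend on the instance. A rational vector is small if its numerators and denominators are. We use three standard facts (see Schrijver 1986, Chapter 10, for the size estimates).

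**(S1)** A set defined from sets of small height by Boolean operations and a bounded number of blocks of quantifiers has small height.

It suffices to project one cell $E$ along $k$ coordinates. The image is the relative interior of the projection of $\operatorname{cl}E$. By Farkas' lemma, the latter is described by combinations of at most $k+1$ inequalities, with subdeterminants as multipliers. In particular, if $C$ is a polyhedron given by inequalities of height at most $H$, then $p_C$ has small height: $x=p_C(y)$ means that $x\in C$ and $y-x$ is a nonnegative combination of at most $n$ outer normals active at $x$.

**(S2)** A solvable system of weak and strict linear inequalities with small coefficients has a small solution. A simplex with small vertices has small height.

**(S3)** If $\Gamma$ has height at most $H$ and $\Gamma(x)$ is nonempty and convex, then $\operatorname{cl}\Gamma(x)$ is an intersection of half-spaces $\{h(x,\cdot)\ge0\}$ with $h$ of height at most $H$.

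Indeed, $\operatorname{cl}\Gamma(x)$ is a convex union of faces of the arrangement of the hyperplanes $\{h(x,\cdot)=0\}$. Its affine hull and those of its facets are therefore intersections of these hyperplanes.

The class PPAD was introduced by Papadimitriou (1994). The hypotheses of our theorems are promises: a problem is *in PPAD* if it has a polynomial-time reduction to a PPAD problem that is correct on all instances satisfying the hypotheses. The number $H$ is given in binary, and oracles are deterministic polynomial-time programs given with the instance. We use the following algorithms.

**(A1)** Given $g\in\mathbb Q^n$ and a rational $\eta\in(0,1)$, one can find in polynomial time an integer $q$ and a point $v\in q^{-1}\mathbb Z^n$ with $1\le q\le 2^{n^2}\eta^{-n}$ and $\|v-g\|_\infty\le\eta/q$ (Lenstra et al. 1982).

**(A2)** Given $u\in\mathbb Q^n$ and a small $R$, one can find in polynomial time a small $c\in\mathbb Z^n$ such that $\langle c,d\rangle$ and $\langle u,d\rangle$ have the same sign for all $d\in\mathbb Z^n$ with $\|d\|_\infty\le R$ (Frank and Tardos 1987).

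**(A3)** Let $T$ be a polynomial-time computable self-map of a rational polytope, with a Lipschitz constant of polynomial bit size. Given a rational $\gamma>0$, finding $x$ with $\|T(x)-x\|\le\gamma$ is in PPAD (Etessami and Yannakakis 2010, Section 2).

Finally, the projection onto a rational polyhedron is computable in polynomial time (Kozlov et al. 1980).

## 3 Computation of projected solutions

We first introduce a model that contains all the problems of this paper. For $i=1,\dots,m$, let $X_i\subseteq[-H,H]^{n_i}$ be a nonempty polytope given by inequalities of height at most $H$. Put $X=\prod_iX_i\subseteq\mathbb R^n$. A *semilinear system* consists of functions $\theta_i:X\to\mathbb R$ and maps $P_i:X\rightrightarrows X_i$ of height at most $H$. One may read $\theta_i(x)$ as the loss of player $i$ and $P_i(x)$ as the set, possibly empty, of strategies preferred to $x_i$.

Fix a rational tolerance $\beta\in[0,1]$ with denominator at most $H$. Only Theorem 4 uses $\beta>0$, and we omit the prefix $\beta$ when $\beta=0$.

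**Definition 1** The system is *$\beta$-secure at* $\bar x\in X$ if there are a neighborhood $U$ of $\bar x$ in $X$, a vector $\alpha\in\mathbb R^m$ and an upper semicontinuous map $G:U\rightrightarrows X$ with nonempty compact values such that, for all $x\in U$ and $y\in G(x)$:

(a) $\theta_i(x)>\alpha_i+2\beta$ for at least one $i$;

(b) $y_i\in P_i(x)$ for every $i$ with $\theta_i(x)>\alpha_i$.

This adapts the conditions of McLennan et al. (2011) and Barelli and Meneghel (2013). For constant losses it is a form of the continuous inclusion property of He and Yannelis (2016). In the exact applications the system is secure at every point that is not a solution, so the task is to find a point where security fails.

**Definition 2** A *$\beta$-oracle* returns, for each rational $x\in X$ and each $i$, a rational $t_i(x)$ and a vector $c_i(x)\in\mathbb Z^{n_i}$ such that $|t_i(x)-\theta_i(x)|\le\beta$, $\|c_i(x)\|_\infty\le H$ and

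$$\langle c_i(x),y_i-x_i\rangle>0,\quad\forall y_i\in P_i(x).$$

The algorithm receives $X$, $H$ and the oracle. It is not given the linear pieces of the data, or the objects $U$, $\alpha$ and $G$. The next lemma replaces these unknown objects by an affine map of controlled size.

**Lemma 1** *Let $\Gamma:X\rightrightarrows\mathbb R^k$ have a bounded graph of height at most $H$. There is a small integer $D$, depending only on $n$, $k$ and $H$, with the following property. Let $v^0\preceq_D\dots\preceq_Dv^r$ be points of $X$. Assume that, on a neighborhood $U$ of $v^0$ in $X$, the map $\Gamma$ contains an upper semicontinuous map $G$ with nonempty compact values. Then there are an affine map $\psi:\mathbb R^n\to\mathbb R^k$ and an integer $1\le N\le D$ such that the components of $N\psi$ have height at most $D$ and*

$$\psi(v^j)\in\Gamma(v^j),\quad j=0,\dots,r.$$

**Proof** We may take $U$ open in $X$. Let $\pi$ be the projection onto $\mathbb R^n$. By (S1) there is a small $H_1\ge H$ bounding the height of $\pi(E)$ for every $H$-cell $E$ of $\mathbb R^{n+k}$. We take $D\ge H_1$. The distinct $H_1$-cells of the points $v^j$ then form a chain $\rho_0,\dots,\rho_s$ in $X$, with $v^0\in\rho_0$ and $\rho_t\subseteq\operatorname{cl}\rho_{t+1}$.

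We first lift this chain to $H$-cells $E_t\subseteq\operatorname{gph}\Gamma$ satisfying

$$\rho_t\subseteq\pi(E_t)\quad(t\le s),\qquad E_t\subseteq\operatorname{cl}E_{t+1}\quad(t<s).\tag{1}$$

We prove by downward induction that, for every $x\in\rho_t\cap U$, there are such cells $E_t,\dots,E_s$ and a point $y\in G(x)$ with $(x,y)\in E_t$.

For $t=s$, take any $y\in G(x)$ and let $E_s$ be the cell of $(x,y)$. Its projection meets $\rho_s$ and hence contains it. For $t<s$, take $x^l\in\rho_{t+1}\cap U$ with $x^l\to x$, and the corresponding $y^l\in G(x^l)$. Along a subsequence, the cells $E_{t+1},\dots,E_s$ do not depend on $l$ and $y^l\to y\in G(x)$. The cell $E_t$ of $(x,y)$ satisfies (1). The case $x=v^0$ gives the lift.

Now fix a small point $b_\tau$ in each $H_1$-cell $\tau\subseteq X$. The simplices spanned by these points along chains of cells form a derived subdivision of $X$. The relative interior of each simplex lies in the largest cell of its chain. By (S2) we may take $D$ to bound the heights of all these simplices. Let $\Sigma$ be the one containing $v^r$ in its relative interior. Since $\Sigma$ is closed and has height at most $D$, it contains every $v^j$.

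For each vertex $b_\tau$ of $\Sigma$, let $t$ be the least index with $\tau\subseteq\operatorname{cl}\rho_t$. Since $E_t$ is bounded, $\operatorname{cl}\rho_t\subseteq\pi(\operatorname{cl}E_t)$. By (S2) we can choose a small $y_\tau$ with $(b_\tau,y_\tau)\in\operatorname{cl}E_t$, and with $(b_\tau,y_\tau)\in E_t$ if $\tau=\rho_t$. Let $\psi$ be an affine map with small coefficients that sends each $b_\tau$ to $y_\tau$.

If $v^j\in\rho_t$, then $v^j$ is a convex combination of vertices $b_\tau$ with $\tau\subseteq\operatorname{cl}\rho_t$, and $b_{\rho_t}$ has positive weight. By (1), $(v^j,\psi(v^j))$ is a convex combination of points of $\operatorname{cl}E_t$ with positive weight on a point of $E_t$. It therefore belongs to the relatively open convex set $E_t$. Clearing denominators and enlarging $D$ completes the proof. □

**Theorem 1** *A semilinear system with a $\beta$-oracle has a rational point at which it is not $\beta$-secure, and finding such a point is in PPAD.*

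**Proof** *Constants.* The graph of $\theta_i$ contains no vertical segment. Hence at each of its points some affine function of height at most $H$ that involves the last variable vanishes. Thus

$$\theta_i(x)=(\langle a,x\rangle+b)/e,\tag{2}$$

where $e\ge1$, $b$ and the entries of $a$ are integers of modulus at most $H$, depending on $x$ and $i$. In particular $|\theta_i|\le B-3$, where $B=H(nH+1)+3$. Define

$$\Gamma(x)=\{(y,\alpha)\in X\times[-B,B]^m:\ \text{(a) and (b) hold for }x,y,\alpha\}.$$

By (S1), $\Gamma$ has small height. Let $D$ be the integer that Lemma 1 gives for $\Gamma$, and put

$$\kappa=\frac1{2H^2D},\qquad\eta=\frac1{12n^2H^2D^2},\qquad Q=2^{n^2}\eta^{-n},\qquad\delta=\frac\eta{2Q},\qquad\varepsilon=\frac\delta{n+2}.$$

*The reduction.* Let $z\in\varepsilon\mathbb Z^n$ satisfy $\|z-x\|_\infty\le\varepsilon$ for some $x\in X$. Round $z$ coordinatewise in $n+1$ ways:

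$$g_s(z)=\delta\left\lfloor\frac z\delta+\frac s{n+1}(1,\dots,1)\right\rfloor,\qquad s=0,\dots,n.$$

Apply (A1) to each $g_s(z)$. We call the resulting points $v$, each taken together with its denominator $q_v\le Q$, the *samples* of $z$. Since $\|g_s(z)-x\|_\infty\le2\delta=\eta/Q$, every sample satisfies

$$\|v-x\|_\infty\le2\eta/q_v.\tag{3}$$

The samples belong to $X$. Indeed, if $v$ violated an inequality $h\le0$ of $X$, then $h(v)\ge1/q_v$, and (3) would give $h(x)\ge(1-2nH\eta)/q_v>0$.

Each player $i$ selects the first sample $v$ of $z$ that maximizes

$$t_i(v)-\kappa/q_v,\tag{4}$$

and we set $V_i(z)=c_i(v)$. So each player follows the oracle at the sample where that player's loss is worst, up to a correction depending on the denominator.

Extend $V=(V_1,\dots,V_m)$ to $X$ by linear interpolation on the Freudenthal–Kuhn triangulation of $\varepsilon\mathbb Z^n$. Then $V(x)$ is a convex combination of the vectors $V(z)$, $z\in Z(x)$, where $Z(x)$ is the vertex set of a simplex containing $x$. The field $V$ is continuous and computable in polynomial time, and its partial derivatives on each simplex are bounded by $2H/\varepsilon$.

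Apply (A3) to $T(x)=p_X(x+V(x))$ with $\gamma=1/(7nHDQ)$, and let $x$ be any resulting point. By the variational characterization of the projection, for every $y\in X$,

$$\langle V(x),y-x\rangle\le\langle T(x)-x,y-T(x)\rangle+\langle V(x),T(x)-x\rangle\le3\sqrt nH\gamma<\frac1{2DQ}.\tag{5}$$

List all the samples of the points of $Z(x)$ as $v^0,\dots,v^r$, in order of nondecreasing denominator. The output is $v^0$.

*Two properties of the samples.* First, $v^0\preceq_D\dots\preceq_Dv^r$. Indeed, let $q_v\le q_{v'}$, and let $h$ have height at most $D$ with $h(v)>0$. Then $h(v)\ge1/q_v$, and (3) gives $h(v')\ge(1-4nD\eta)/q_v>0$.

Second, the points of $Z(x)$ have a common sample $w$. In each coordinate, the maps $g_0,\dots,g_n$ jump at distinct multiples of $\delta/(n+1)$. The set $Z(x)$ lies in a cube of side $\varepsilon<\delta/(n+1)$, so for each of the $n$ coordinates at most one $g_s$ varies on $Z(x)$ in that coordinate. Hence one of the $n+1$ maps is constant on $Z(x)$.

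*Correctness.* Assume by contradiction that the system is $\beta$-secure at $v^0$. Truncating the levels $\alpha_i$ to $[-B,B]$ affects neither (a) nor (b). So $\Gamma$ contains the map $G(\cdot)\times\{\alpha\}$ near $v^0$. Lemma 1 provides an affine map $\psi=(\varphi,\ell)$, with denominator $N\le D$, such that

$$(\varphi(v),\ell(v))\in\Gamma(v)\quad\text{for every sample }v\text{ in the list}.$$

Both $\varphi$ and $\ell$ are $nD$-Lipschitz for $\|\cdot\|_\infty$.

By (a), there is a player $i$ with $\theta_i(w)-\ell_i(w)-2\beta>0$. By (2), this number is rational with denominator at most $H^2Dq_w$, so it is at least $2\kappa/q_w$.

Fix $z\in Z(x)$, and let $v$ be the sample of $z$ selected by this player. Since $w$ is also a sample of $z$, (3) and (4) give

$$\begin{aligned}\theta_i(v)-\ell_i(v)&\ge\theta_i(w)-\ell_i(w)-2\beta+\frac\kappa{q_v}-\frac\kappa{q_w}-|\ell_i(v)-\ell_i(w)|\\&\ge(\kappa-2nD\eta)\Big(\frac1{q_v}+\frac1{q_w}\Big)>0.\end{aligned}$$

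By (b), $\varphi_i(v)\in P_i(v)$. Hence $\langle c_i(v),\varphi_i(v)-v_i\rangle$ is a positive multiple of $1/(Nq_v)$.

Put $y_i=\varphi_i(v^r)\in X_i$, which does not depend on $z$. Since $q_{v^r}\ge q_v$, (3) gives $\|y_i-\varphi_i(v)\|_\infty\le4nD\eta/q_v$. Therefore

$$\langle V_i(z),y_i-x_i\rangle\ge\frac1{Dq_v}-\frac{nH(4nD+2)\eta}{q_v}\ge\frac1{2Dq_v}\ge\frac1{2DQ}.$$

Averaging over $z\in Z(x)$ contradicts (5) for $y=(y_i,x_{-i})$. □

We now examine the assumptions of Theorem 1.

**Remark 1** The oracle is the only place where convexity enters. Suppose that $x_i\notin P_i(x)$. If a program describes $P_i(x)$ by weak and strict linear inequalities with integer normals bounded by $H$, then any inequality violated by $x_i$ supplies $c_i(x)$. If $n_i=1$ and $P_i(x)$ is an interval, then $c_i(x)=\pm1$ just tells on which side of $x_i$ it lies. For $n_i\ge2$ the requirement is stronger than convexity, because a convex set containing only part of a face may admit no strictly separating vector. Theorem 2 avoids this restriction, but our results on games do not.

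Diophantine approximation was used to detect hidden equations of polyhedra by Grötschel et al. (1988) and by Frank and Tardos (1987), and we borrow that idea. The next example shows why ordinary grids are not enough.

**Example 1** Let $m=1$, $X=[0,1]^2$ and $\theta\equiv1$. Fix $a\in X$, and put $P(a)=\emptyset$ and $P(x)=\{a\}$ for $x\ne a$. Security fails only at $a$. Whenever $x_1\neq a_1$, the oracle may return $(\operatorname{sign}(a_1-x_1),0)$. If $a_1=1/3$, no query at a dyadic point reveals anything about $a_2$. If $a_1$ is irrational, no rational query does. Some arithmetic assumption on the discontinuities is therefore needed even to approximate a solution.

We return to the quasiequilibrium problem. Following Castellani et al. (2023), put $\widehat K=K\circ p_C$ and $F(y)=\{z:f(y,z)<0\}$. Define

$$\Psi(y)=\begin{cases}\widehat K(y)&\text{if }y\notin\operatorname{fix}\widehat K,\\F(y)\cap\widehat K(y)&\text{if }y\in\operatorname{fix}\widehat K.\end{cases}$$

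If $K$ has nonempty values, then $\Psi(y)=\emptyset$ exactly when $(p_C(y),y)$ is a projected solution. We say that $c$ *properly separates* $y$ from a set if $\langle c,\cdot-y\rangle$ is nonnegative and not identically zero on that set.

**Theorem 2** *Let $C$ be a nonempty polyhedron, possibly unbounded, given by inequalities of height at most $H$. Let $K$ and $F$ have height at most $H$, with $K(C)\subseteq X=[-H,H]^n$. Finding an exact projected solution is PPAD-complete for the instances with the following properties:*

(i) *$K$ is lower semicontinuous with nonempty convex values;*

(ii) *$\operatorname{fix}\widehat K$ is closed;*

(iii) *$f(y,y)\ge0$ on $\operatorname{fix}\widehat K$;*

(iv) *the restriction of $F\cap\widehat K$ to $\operatorname{fix}\widehat K$ is lower semicontinuous with convex values;*

(v) *for each rational $y\in X$, an oracle returns $c\in\mathbb Z^n$ with $\|c\|_\infty\le H$ that properly separates $y$ from $\Psi(y)$ whenever $\Psi(y)\neq\emptyset$.*

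**Proof** Take $m=1$, $\theta\equiv1$ and $P(y)=\operatorname{ri}\Psi(y)$. A point $z$ of the convex set $\Psi(y)$ lies in $P(y)$ exactly when there is $r>0$ such that $2z-z'\in\Psi(y)$ for all $z'\in\Psi(y)$ with $\|z'-z\|_\infty<r$. So $P$ has small height by (S1). Proper separation is strict on the relative interior, so (v) gives an oracle for $P$.

The map $\Psi$ is lower semicontinuous. On the open complement of $\operatorname{fix}\widehat K$ it equals $\widehat K$. If $y\in\operatorname{fix}\widehat K$, an open set meeting $\Psi(y)$ meets $\widehat K(y')$ for all $y'$ near $y$, and it meets $F(y')\cap\widehat K(y')$ when moreover $y'\in\operatorname{fix}\widehat K$.

Hence $\{y:\Psi(y)\ne\emptyset\}$ is open, and by Michael's theorem $P$ has a continuous selection there. With $\alpha=0$, the system is secure on this set. Theorem 1 therefore finds $y$ with $\Psi(y)=\emptyset$.

For hardness, take a bimatrix game with integer payoff matrices $A_1,A_2$. Let $C$ be the product of the two simplices of mixed strategies, and put $Mx=(A_1x_2,A_2^\top x_1)$, $K(x)=\{x+Mx\}$ and $f=0$. Properties (i)–(iv) are clear, and the vector of signs of $\widehat K(y)-y$ satisfies (v). The projected solutions are given by $x=p_C(x+Mx)$, that is, by the Nash equilibria of the game. Finding one is PPAD-hard (Chen et al. 2009). □

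Properties (i)–(iv) are the hypotheses of Theorem 2 in Castellani et al. (2023). Property (v) adds no geometric restriction: $\Psi(y)$ is convex and omits $y$, so by (S3) a small properly separating vector always exists.

Iterative schemes for projected solutions were proposed by Bianchi et al. (2023) and Aussel et al. (2025), under additional convergence assumptions. The closest complexity results are the following.

- Papadimitriou et al. (2022) and Kapron and Samieefar (2024) place approximate Kakutani fixed points and approximate solutions of quasivariational inequalities in PPAD. They allow nonlinear data but require Lipschitz maps.
- Etessami and Yannakakis (2010) and Filos-Ratsikas et al. (2023) obtain exact solutions for problems encoded by continuous piecewise linear maps or circuits. These include concave games with piecewise linear supergradients and linear constraints.

In Theorem 1 no continuous encoding is supplied, and the data need not be semicontinuous in either sense.

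## 4 Three special cases

We now apply Theorem 1 to discontinuous games, generalized Nash problems and generalized quasivariational inequalities.

### 4.1 Nash equilibrium problem with discontinuous losses

Consider a game on $X$ with bounded losses $\theta=(\theta_1,\dots,\theta_m)$. The best loss that player $i$ can secure at $\bar x$ is

$$s_i(\bar x)=\inf_{y_i\in X_i}\ \inf_{U}\ \sup_{x\in U}\theta_i(y_i,x_{-i}),$$

where $U$ ranges over the neighborhoods of $\bar x$. The function $s_i$ is upper semicontinuous. We recall three conditions, written in terms of losses.

- The game is *better-reply secure* (Reny 1999) if, whenever $(\bar x,\vartheta)\in\operatorname{cl}\operatorname{gph}\theta$ and $\bar x$ is not a Nash equilibrium, $s_i(\bar x)<\vartheta_i$ for some $i$.
- It is *payoff secure* (Reny 1999) if $s_i(x)=\inf_{y_i}\theta_i(y_i,x_{-i})$ for all $i$ and $x$.
- It is *continuously secure* if at each nonequilibrium point there are $U$, $\alpha$ and $G$, of the kind in Definition 1, such that for all $x\in U$ and $y\in G(x)$ one has $\theta_i(y_i,x_{-i})\le\alpha_i$ for every $i$ and $\theta_i(x)>\alpha_i$ for some $i$. For quasiconvex losses this is the condition of Barelli and Meneghel (2013).

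**Theorem 3** *Consider games whose losses have height at most $H$, given with an oracle for*

$$P_i(x)=\{y_i\in X_i:\theta_i(y_i,x_{-i})<\theta_i(x)\}.$$

*Finding an exact pure Nash equilibrium is PPAD-complete both for better-reply secure games and for continuously secure games.*

**Proof** The maps $P_i$ have small height by (S1). In a continuously secure game the system is secure at every nonequilibrium point, so Theorem 1 finds an equilibrium.

Now let the game be better-reply secure, and let $\bar x$ be a point where the system is not secure. For each $k$, choose $y\in X$ such that, for all $i$ and all $x$ near $\bar x$,

$$\theta_i(y_i,x_{-i})\le\alpha_i:=s_i(\bar x)+1/k.$$

Then (b) holds with $G\equiv\{y\}$, so (a) fails arbitrarily near $\bar x$. We obtain $x^k\to\bar x$ with $\theta_i(x^k)\le s_i(\bar x)+1/k$ for all $i$. A cluster point $\vartheta$ of $\theta(x^k)$ satisfies $\vartheta_i\le s_i(\bar x)$ for all $i$. Hence $\bar x$ is an equilibrium.

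For hardness, take $C$ and $M$ as in the proof of Theorem 2, and let $X_1=X_2=C$ and

$$\theta_1(x)=\|x_1-p_C(x_2+Mx_2)\|_1,\qquad\theta_2(x)=\|x_2-x_1\|_1.$$

The losses are continuous, so both security conditions hold. The sign vectors of $p_C(x_2+Mx_2)-x_1$ and $x_1-x_2$ provide the oracle. The equilibria satisfy $x_1=x_2=p_C(x_2+Mx_2)$. □

We know of no earlier PPAD bound for Reny's theorem. The following example shows that the securing strategies used in its proof can be hard to compute.

**Example 2** Consider a Boolean formula in $k$ variables with exactly one satisfying assignment $a\in\{0,1\}^k\setminus\{0\}$. Let $X_1=X_2=[0,1]^k$. Put $A(x_2)=\{a\}$ if $x_2$ is a positive multiple of $a$, and $A(x_2)=\{y\in X_1:\|y\|_1\ge1\}$ otherwise. Let $\theta_2(x)=\|x_2\|_1$, and let $\theta_1(x)$ be $0$ if $x_1\in A(x_2)$ and $1$ otherwise.

The losses have height 1. An oracle only has to test whether $x_2$ is a positive multiple of a $0$–$1$ vector and whether that vector satisfies the formula.

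The game is better-reply secure. If $x_2\ne0$, player 2 secures the loss $0$. At a nonequilibrium point with $x_2=0$, the loss $\theta_1$ equals $1$ on a neighborhood, and player 1 secures $0$ by playing $a$.

At the origin, $a$ is the only strategy that secures an improvement. Finding it is NP-hard under randomized reductions (Valiant and Vazirani 1986).

With nonlinear losses all equilibria may be irrational. The method still gives approximations when the jumps lie on rational hyperplanes, as do those caused by ties between bids or prices.

**Theorem 4** *Let the losses be bounded by $H$ in modulus and $H$-Lipschitz on each $H$-cell contained in $X$. Let $\beta=1/k$, where $k\ge2$ is given in binary. Assume that a $\beta$-oracle is given for*

$$P_i^\beta(x)=\{y_i\in X_i:\theta_i(y_i,x_{-i})<\theta_i(x)-\beta\},$$

*with a bound $H_\beta$, given in binary, in place of $H$ for its vectors. Then it is in PPAD to find $x^\beta\in X$ such that every neighborhood of $x^\beta$ contains a point $x$ with*

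$$\theta_i(x)\le s_i(x^\beta)+10\beta,\quad i=1,\dots,m.\tag{6}$$

*Moreover:*

(i) *if the game is better-reply secure, every cluster point of such points $x^\beta$ as $\beta\to0$ is a Nash equilibrium;*

(ii) *if the game is payoff secure and $\sum_i\theta_i$ is lower semicontinuous, no player can gain more than $10m\beta$ by deviating from $x^\beta$.*

**Proof** In this proof, smallness refers to $\max\{H,H_\beta,k\}$. Choose a small $H'\ge H$ such that the $H'$-cells in $X$ have diameter at most $\beta/H$. On each of them $\theta_i$ oscillates by at most $\beta$. So there is a function $\tilde\theta_i$, equal to a constant multiple of $\beta$ on each cell, with $|\tilde\theta_i-\theta_i|\le\beta$. Put

$$\tilde P_i(x)=\{y_i\in X_i:\tilde\theta_i(y_i,x_{-i})<\tilde\theta_i(x)-3\beta\}\subseteq P_i^\beta(x).$$

The system $(\tilde\theta_i,\tilde P_i)$ has small height, and the given oracle is a $2\beta$-oracle for it. Theorem 1 finds a point $x^\beta$ at which it is not $2\beta$-secure.

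Choose $y\in X$ with $\theta_i(y_i,x_{-i})\le s_i(x^\beta)+\beta$ for all $i$ and all $x$ near $x^\beta$. Put $\alpha_i=s_i(x^\beta)+5\beta$. Then $\tilde\theta_i(y_i,x_{-i})\le\alpha_i-3\beta$, so (b) holds with $G\equiv\{y\}$. Hence (a) fails arbitrarily near $x^\beta$. At such points $\tilde\theta_i(x)\le\alpha_i+4\beta$ for all $i$, which gives (6).

If $x^\beta\to\bar x$ along a sequence $\beta\to0$, then (6) and the upper semicontinuity of the $s_i$ give $(\bar x,\vartheta)\in\operatorname{cl}\operatorname{gph}\theta$ with $\vartheta_i\le s_i(\bar x)$ for all $i$. This proves (i).

For (ii), sum (6) over $i$ and use lower semicontinuity and payoff security:

$$\sum_i\Big(\theta_i(x^\beta)-\inf_{y_i}\theta_i(y_i,x^\beta_{-i})\Big)\le10m\beta.$$

Every term is nonnegative, so each is at most $10m\beta$. □

Condition (6) is an approximate form of the Reny solution of Bich and Laraki (2017).

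### 4.2 Generalized Nash equilibrium problem

Let $C=\prod_iC_i$ and $K_i:C_{-i}\rightrightarrows\mathbb R^{n_i}$. Put $\widehat K_i(y)=K_i(p_C(y)_{-i})$ and $\widehat K=\prod_i\widehat K_i$, and define

$$P_i(y)=\begin{cases}\widehat K_i(y)&\text{if }y_i\notin\widehat K_i(y),\\\{z_i\in\widehat K_i(y):\theta_i(z_i,y_{-i})<\theta_i(y)\}&\text{if }y\in\operatorname{fix}\widehat K,\\\emptyset&\text{otherwise.}\end{cases}$$

If the $K_i$ have nonempty values, then $(p_C(y),y)$ is a projected solution of the generalized game exactly when all the sets $P_i(y)$ are empty.

**Theorem 5** *Let the $C_i$ be nonempty polyhedra given by inequalities of height at most $H$. Let $K_i$ and $\theta_i$ have height at most $H$, with $K_i(C_{-i})\subseteq X_i=[-H,H]^{n_i}$. Assume that an oracle for $(\theta_i,P_i)$ is given which also decides whether $y_i\in\widehat K_i(y)$. A projected solution exists, and finding one exactly is in PPAD, if the following properties hold:*

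(i) *each $K_i$ is lower semicontinuous with nonempty convex values;*

(ii) *$\operatorname{fix}\widehat K$ is closed;*

(iii) *at each $\bar y\in\operatorname{fix}\widehat K$ that does not give a solution, there are a neighborhood $U$, a vector $\alpha$ and an upper semicontinuous map $G\subseteq\widehat K$ on $U$ with nonempty compact values such that, for all $y\in U\cap\operatorname{fix}\widehat K$ and $z\in G(y)$, one has $\theta_i(z_i,y_{-i})\le\alpha_i$ for every $i$ and $\theta_i(y)>\alpha_i$ for some $i$.*

**Proof** Take a small $B$ with $|\theta_i|<B-1$ on $X$. Let $\theta_i'(y)$ equal $B$, $\theta_i(y)$ and $-B$, respectively, in the three cases of the definition of $P_i$. The system $(\theta'_i,P_i)$ has small height and an oracle.

Outside $\operatorname{fix}\widehat K$ it is secure, with $\alpha=0$ and continuous selections of the $\widehat K_i$.

At a point as in (iii), truncate each $\alpha_i$ to $[1-B,B-1]$. On $U\cap\operatorname{fix}\widehat K$, conditions (a) and (b) follow from (iii). At any other $y\in U$, the inequality $\theta_i'(y)>\alpha_i$ holds exactly for the players with $y_i\notin\widehat K_i(y)$. There is at least one such player, and for each of them $P_i(y)=\widehat K_i(y)$. So the system is secure at $\bar y$, and Theorem 1 applies. □

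**Remark 2** Continuous losses satisfy (iii): use a continuous selection of $\widehat K_i$ through a profitable deviation of one player $i$, and take $\alpha_j$ large for $j\ne i$.

Upper semicontinuity of the losses, as assumed in Theorem 6 of Castellani et al. (2023), is not enough for existence. Let $C_i=[0,1]$, $K_i\equiv[0,1]$ and $\theta_2(x)=|x_2-x_1|$. Let $\theta_1(x)=|x_1-1|$ if $x_2<1/2$, and $\theta_1(x)=|x_1|+1$ otherwise. The losses are upper semicontinuous and convex in each player's own variable, but there is no equilibrium. The proof given there works for continuous losses.

### 4.3 Generalized quasivariational inequality problem

Let $\Phi:\mathbb R^n\rightrightarrows\mathbb R^n$. Here a projected solution is a pair $(p_C(y),y)$ such that $y\in\widehat K(y)$ and

$$\exists y^*\in\Phi(y)\ \text{ with }\ \langle y^*,z-y\rangle\ge0,\quad\forall z\in\widehat K(y).$$

The associated bifunction contains products of variables, so Theorem 2 does not apply directly.

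**Theorem 6** *Let $C$, $K$ and $X$ be as in Theorem 2, with properties* (i) *and* (ii)*. Finding an exact projected solution is in PPAD if the following also hold:*

(iii) *$\Phi$ has height at most $H$ and is upper semicontinuous on $K(C)$ with nonempty compact convex values;*

(iv) *for each rational $y\in X$, an oracle decides whether $y\in\widehat K(y)$. If so, it returns a rational $y^*\in\Phi(y)$. If not, it returns $c\in\mathbb Z^n$ with $\|c\|_\infty\le H$ that properly separates $y$ from $\widehat K(y)$.*

**Proof** Let $\bar y\in\operatorname{fix}\widehat K$ not give a solution, and let $\mathcal N$ be the normal cone of $\operatorname{cl}\widehat K(\bar y)$ at $\bar y$. By (S3), $\mathcal N$ has small generators. By Carathéodory's theorem and (S1), the map $\Phi(\cdot)+\mathcal N$ therefore has small height.

The closed convex set $\Phi(\bar y)+\mathcal N$ omits $0$. So (S3) gives an integer vector $d$ such that $\langle\cdot,d\rangle<0$ on this set and $\|d\|_\infty\le R$, for a small $R$ independent of $\bar y$. In particular, $\langle\cdot,d\rangle$ is negative on $\Phi(\bar y)$ and nonpositive on $\mathcal N$. Since $\operatorname{cl}\widehat K(\bar y)$ is a polyhedron, it contains $\bar y+2td$ for some $t>0$.

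We claim that

$$y+td\in\operatorname{cl}\widehat K(y)\quad\text{for all }y\in\operatorname{fix}\widehat K\text{ near }\bar y.\tag{7}$$

Consider the finitely many affine functions $h$ that (S3) allows for $\widehat K$. By lower semicontinuity, if $y$ is close enough to $\bar y$, then $h(y,\cdot)\ge0$ on $\widehat K(y)$ implies $h(\bar y,\cdot)\ge0$ on $\widehat K(\bar y)$. Take such an $h$. If it is nondecreasing along $d$ in its second argument, then $h(y,y+td)\ge h(y,y)\ge0$. Otherwise $h(\bar y,\bar y+td)>h(\bar y,\bar y+2td)\ge0$, so $h(y,y+td)>0$ for $y$ near $\bar y$. This proves (7).

Take $m=1$ and $\theta\equiv1$. Put $P(y)=\operatorname{ri}\widehat K(y)$ for $y\notin\operatorname{fix}\widehat K$. For $y\in\operatorname{fix}\widehat K$, put

$$P(y)=X\cap\{y+\lambda e:\ \lambda>0,\ e\in\mathbb Z^n,\ \|e\|_\infty\le R,\ \langle\cdot,e\rangle<0\text{ on }\Phi(y)\}.$$

This map has small height, by (S1) applied to each $e$ separately. At fixed points of $\widehat K$, algorithm (A2) applied to $-y^*$ supplies the oracle vector. Elsewhere (iv) supplies it.

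Outside $\operatorname{fix}\widehat K$ the system is secure by Michael's theorem. Near $\bar y$, consider the map equal to $\{y+td\}$ on $\operatorname{fix}\widehat K$ and to $\operatorname{ri}\widehat K(y)$ elsewhere. It is lower semicontinuous by (7), and it is contained in $P$ by (7) and the upper semicontinuity of $\Phi$. A continuous selection shows that the system is secure at $\bar y$. Theorem 1 therefore finds a projected solution. □

Apart from the description of the data and the oracle, these are the hypotheses of Theorem 3 in Castellani et al. (2023). No monotonicity, Slater condition or upper semicontinuity of $K$ is required.
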